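\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nnz}{nnz}
\numberwithin{equation}{section}

\title[Exterior Method of Centers]{Exterior Method of Centers: Linear and Quadratic Programming at the Cost of Matrix Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct an exterior method of centers (EMC) for linear and convex quadratic programming with $m$ inequality constraints and $n\le m$ variables.

The method inverts one matrix at each center and never modifies it. Then $O(m\ln m)$ updates of individual Lagrange multipliers, each using one column of the inverse, produce a new center with half the bound on the duality gap.

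Thus one bit of accuracy costs one matrix inversion and $O(m^2\ln^2m)$ further operations. The method is deterministic and needs no nondegeneracy assumption. If matrices can be multiplied in $O(m^\omega)$ operations, with any $\omega>2$, then the gap bound is reduced by any fixed power of $m$ in $O(m^\omega)$ operations.

For problems of treewidth $\tau$ a randomized version needs $\tO(m\tau^{\omega-1})$ operations per bit, which is the cost of the factorization. The previous bound was $\tO(m\tau^{(\omega+1)/2})$. For problems with $O(m)$ nonzero coefficients the exponent drops below $\omega$.
\end{abstract}
\maketitle

\section{Introduction}

The method of centers goes back to P. Huard \cite{huard}. It replaces a constrained problem by a sequence of interior points, each lying well inside the part of the feasible set where the objective function has been improved.

After N. Karmarkar's work \cite{karmarkar} this idea became the basis of polynomial methods for linear programming (LP). J. Renegar \cite{renegar} showed that $O(\sqrt m)$ Newton steps halve the duality gap of a problem with $m$ inequalities and $n\le m$ variables. All bounds in this section refer to one such halving.

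The matrix of the Newton system changes at every step, because the barrier is singular at the boundary. Much of the later progress came from following this change at a lower cost. With rank-one corrections of the inverse, C. Gonzaga \cite{gonzaga} and P. Vaidya \cite{vaidya90} obtained $O(m^3)$ operations, and K. Anstreicher \cite{anstreicher} obtained $O(m^3/\ln m)$. With fast matrix multiplication P. Vaidya \cite{vaidya89} reached $O(m^{2.5})$.

M. Cohen, Y. T. Lee and Z. Song \cite{cls} proved the bound
\begin{equation}\label{cls}
\bigl(m^{\omega}+m^{2.5-\alpha/2}+m^{2+1/6}\bigr)m^{o(1)},
\end{equation}
where $\omega$ and $\alpha$ are the exponent and the dual exponent of matrix multiplication. J. van den Brand \cite{brand} obtained it by a deterministic method. S. Jiang, Z. Song, O. Weinstein and H. Zhang \cite{jswz} replaced $1/6$ by $1/18$.

For $\omega=2.38$ the first term in \eqref{cls} dominates. These results do not, however, reduce LP to matrix inversion. The other two terms come from working with a changing inverse, and a cheaper way to invert a given class of matrices does not by itself make the maintenance cheaper.

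The loss is already visible for structured problems. If the treewidth is $\tau$, then the Newton matrix can be factored in $\tO(m\tau^{\omega-1})$ operations. The bounds for optimization are $\tO(m\tau^2)$, due to S. Dong, Y. T. Lee and G. Ye \cite{dly}, and $\tO(m\tau^{(\omega+1)/2})$, due to Y. Gu and Z. Song \cite{gs} (see \cite{gsz} for quadratic objectives). For $m\gg n$ the bounds of \cite{ls15} and \cite{bll} contain the term $n^{2.5}$ rather than $n^\omega$.

A different answer to the singularity of the barrier is to leave the feasible set. In the modified barrier method \cite{polyak92}, and in R. Polyak's exterior distance function (EDF) \cite{polyak17}, convergence comes from the Lagrange multipliers, and the Hessian stays stable. The EDF also contains an interior ``center''. It was suggested in \cite{polyak17} that moving the center should speed up the method, and that the strengths of interior and exterior methods could be combined. No complexity bound was given. Polynomial bounds are now known for some non-interior Newton methods \cite{dai}, again with $O(\sqrt m)$ Newton systems per halving.

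This leads to the following question: \emph{can the multipliers do all the work between two centers, with a Hessian that does not change at all, and at a cost close to that of reading its inverse?}

In this paper we show that they can, for LP and for convex quadratic programming.

The center has to be given a new role. In the EDF it enters only through the objective function, and we show in Section \ref{s:edf} that moving such a center to the solution rules out linear convergence. In our exterior method of centers (EMC) it sets the scale of each constraint.

At a center the EMC inverts one matrix. It then updates the multipliers individually, each as often as its distance from its initial value requires. Some may be updated about $m$ times, but the total is $O(m\ln m)$. The intermediate points may be far from feasible. Their average is almost feasible, and a step toward it gives the next center (Theorem \ref{t:main}).

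The costs of one halving are as follows (Theorems \ref{t:cost} and \ref{t:tw}). The middle column gives the best earlier bounds known to us. The first new bound is deterministic and the others hold in expectation.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
problem & earlier bound & EMC\\
\hline
general & \eqref{cls} with $1/18$ & $O(m^\omega+m^2\ln^2m)$\\
$O(m)$ nonzeros, $n\asymp m$ & the same & $\tO(m^{3-1/(\omega-1)})$\\
$m\gg n$ & the same, or $\tO(mn+n^{2.5})$ & $\tO(mn^{\omega-1})$\\
treewidth $\tau$ & $\tO(m\tau^{(\omega+1)/2})$ & $\tO(m\tau^{\omega-1})$\\
\hline
\end{tabular}
\end{center}

The third line is an improvement when $m\ll n^{3.5-\omega}$. With longer steps between centers, a number of inversions independent of $m$ reduces the gap by any fixed power of $m$.

Several ingredients are borrowed. The exponential update, and the feasibility of averages that follows from it, belong to the exponential multiplier method \cite{tb}. The parametrization of slacks and multipliers by $e^{-z}$ and $e^z$ was used with Newton's method by F. Permenter \cite{permenter}. Our residual is that of Douglas--Rachford splitting \cite{lm,eb}. In \cite{abip} such a splitting, with a fixed matrix, was applied to barrier problems, with a bound polynomial in $1/\eps$. Alternating a fixed projection with rescaling is the scheme of S. Chubanov \cite{chubanov}, where the bound on the number of rescalings grows with $m$. Lazy updates go back to \cite{karmarkar}, and hyperbolic cosine potentials appear in \cite{cls}. The new part is the updating schedule, together with Lemma \ref{l:energy}, which pays for all delays in the updates by one potential.

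\section{Problem formulation and basic assumptions}

Let $G$ be a symmetric positive semidefinite $n\times n$ matrix and $A$ an $m\times n$ matrix, $m\ge2$. We put
$$f(x)=\tfrac12x^TGx+g^Tx,\qquad c(x)=Ax-b$$
and consider the problem
\begin{equation}\label{P}
f(x^*)=\min\{f(x)\mid c_i(x)\ge0,\ i=1,\dots,m\}.
\end{equation}
For $G=0$ this is an LP whose dual is in standard form. Our assumptions are:
\begin{enumerate}
\item[A.] Problem \eqref{P} has a solution, and hence a KKT pair $(x^*,\la^*)$.
\item[B.] $\rank A=n$.
\end{enumerate}

We count exact operations on real numbers: arithmetic operations, comparisons, square roots and exponentials. By $\omega\ge2$ we denote any number such that two $p\times p$ matrices can be multiplied in $O(p^\omega)$ operations. Inverses and Cholesky factors then have the same cost (see \cite{bh}). The symbol $\tO$ hides a fixed power of $\ln m$, the norm $\|\cdot\|$ is Euclidean, and scalar functions act on vectors componentwise.

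We call $(x,\la)\in\RR^n\times\RR^m$ a \emph{stationary pair} if $\nabla f(x)=A^T\la$. No signs are imposed on $c(x)$ or $\la$. The \emph{gap} of the pair is $\la^Tc(x)$. We need three standard facts.

\begin{lemma}\label{l:basic}
The stationary pairs form an affine set, and:
\begin{enumerate}
\item[1)] $(\la-\la')^T(c(x)-c(x'))\ge0$ for any two of them;
\item[2)] the gap is a convex function on this set;
\item[3)] if $(x,\la)$ is stationary and $\la\ge0$, then $f(x)-f(x^*)\le\la^Tc(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The expression in 1) equals $(x-x')^TG(x-x')$. On stationary pairs the gap equals $x^TGx+g^Tx-b^T\la$, which gives 2). In 3) the point $x$ minimizes $f-\la^Tc$, so $f(x)-\la^Tc(x)\le f(x^*)-\la^Tc(x^*)\le f(x^*)$.
\end{proof}

\begin{definition}
Let $\mu>0$. A stationary pair $(y,\nu)$ is a \emph{$\mu$-center} if
\begin{equation}\label{center}
c_i(y)>0,\quad \nu_ic_i(y)\ge\mu/4\quad(i=1,\dots,m),\qquad \nu^Tc(y)\le3m\mu .
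\end{equation}
\end{definition}

This is a wide neighborhood of the central path. A $\mu$-center is primal and dual feasible, and $f(y)-f(x^*)\le3m\mu$.

Until Section \ref{s:start} we suppose that a $\mu_0$-center is given. For a required accuracy $\eps>0$ we write $R=3m\mu_0/\eps$ and assume $R\ge2$.

\section{The Center in the Classical EDF}\label{s:edf}

For an interior point $y$ and a scaling parameter $k>0$ the EDF of \cite{polyak17} is
\begin{equation}\label{edf}
-\ln(f(y)-f(x))-k^{-1}\sum_{i=1}^m\la_i\ln(kc_i(x)+1).
\end{equation}
The exterior point method with centers $y_s$ finds a minimizer $x_{s+1}$ of \eqref{edf} for $y=y_s$, $\la=\la_s>0$, and sets
\begin{equation}\label{epm}
\la_{i,s+1}=\la_{i,s}(kc_i(x_{s+1})+1)^{-1}.
\end{equation}

In the algorithm of \cite{polyak17} the center stops after finitely many moves. The next statement shows what happens if it goes on to the solution. It holds for any $f,c_i\in C^1$.

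\begin{proposition}
Let $k$ be fixed, $\nabla f(x^*)\ne0$ and $f(y_s)\to f(x^*)$. Then $\sum_s\|x_s-x^*\|=\infty$. In particular, $x_s$ does not converge to $x^*$ at a linear rate.
\end{proposition}

\begin{proof}
Suppose that the sum is finite. Since $c(x^*)\ge0$, the violations $\max\{0,-c_i(x_s)\}$ are summable, so by \eqref{epm} the multipliers are bounded. The optimality condition for $x_{s+1}$ is
$$\nabla f(x_{s+1})=(f(y_s)-f(x_{s+1}))\sum_{i=1}^m\la_{i,s+1}\nabla c_i(x_{s+1}).$$
Its right side tends to zero and its left side tends to $\nabla f(x^*)\neq0$.
\end{proof}

We therefore let the center act on the constraints instead.

\section{Quadratic Exterior Distance Function}

Fix an integer $q\ge2$, a number $\mu>0$ and a $q\mu$-center $(y,\nu)$. Our aim is to find a $\mu$-center. Put
$$d_i=\frac{\nu_i}{c_i(y)},\qquad D=\diag(d_i),\qquad v_i=\sqrt{\frac{\nu_ic_i(y)}{\mu}} .$$
Then
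\begin{equation}\label{v}
c_i(y)=\sqrt{\mu/d_i}\;v_i,\quad \nu_i=\sqrt{\mu d_i}\;v_i,\quad v_i\ge\frac{\sqrt q}2,\quad \|v\|^2\le3qm .
\end{equation}

A vector $z\in\RR^m$ determines multipliers and shifts
$$\la_i(z)=\sqrt{\mu d_i}\,e^{z_i},\qquad \sigma_i(z)=\sqrt{\mu/d_i}\,e^{-z_i},$$
whose products equal $\mu$. The \emph{quadratic EDF} is
\begin{equation}\label{qedf}
\mathcal L(x,z)=f(x)-\sum_{i=1}^m\la_i(z)\bigl(c_i(x)-\sigma_i(z)\bigr)+\frac12\sum_{i=1}^md_i\bigl(c_i(x)-\sigma_i(z)\bigr)^2 .
\end{equation}

To compare it with \eqref{edf}, note that $-k^{-1}\la\ln(kt+1)=-\la t+\frac12k\la t^2+O(t^3)$. In \eqref{qedf} the $i$th constraint is shifted, it has its own parameter $k=1/c_i(y)$, and the coefficient $k\la$ is frozen at its value at the center.

The function $\mathcal L(\cdot,z)$ is finite on $\RR^n$. Its Hessian
$$H=G+A^TDA$$
is positive definite and depends neither on $x$ nor on $z$. Let $x(z)$ be its minimizer, and put
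$$r(z)=\mu^{-1/2}D^{1/2}\bigl(\sigma(z)-c(x(z))\bigr),\qquad \hat\la(z)=\la(z)+D\bigl(\sigma(z)-c(x(z))\bigr).$$
We also use the notation
$$\ph(t)=e^t+e^{-t},\qquad \Psi(z)=\sum_{i=1}^m\ph(z_i),\qquad \gamma(z)=\mu^{-1}\hat\la(z)^Tc(x(z)),$$
$$P=D^{1/2}AH^{-1}A^TD^{1/2}.$$

\begin{proposition}\label{p:edf}
For any $z\in\RR^m$ and $r=r(z)$ we have:
\begin{enumerate}
\item[$1^0$] the pair $(x(z),\hat\la(z))$ is stationary, and
$$c_i(x(z))=\sqrt{\mu/d_i}\,(e^{-z_i}-r_i),\qquad \hat\la_i(z)=\sqrt{\mu d_i}\,(e^{z_i}+r_i);$$
\item[$2^0$] $x(z)=y+\sqrt\mu\,H^{-1}A^TD^{1/2}(\ph(z)-2v)$ and
$$r=e^{-z}-v-P(\ph(z)-2v);$$
\item[$3^0$] $\ph'(z)^Tr=m-\gamma(z)-\|r\|^2$;
\item[$4^0$] $\gamma(z)\ge\frac12\Psi(z)-3qm$ and $\|r\|\le\Psi(z)+2\sqrt{qm}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The equation $\nabla_x\mathcal L=0$ reads $\nabla f(x(z))=A^T\hat\la(z)$. The formulas in $1^0$ restate the definitions.

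Subtracting $\nabla f(y)=A^T\nu$ gives $G(x(z)-y)=A^T(\hat\la(z)-\nu)$. Hence, by $1^0$ and \eqref{v},
\begin{align*}
H(x(z)-y)&=A^T\bigl(\hat\la(z)+Dc(x(z))-\nu-Dc(y)\bigr)\\
&=\sqrt\mu\,A^TD^{1/2}(\ph(z)-2v).
\end{align*}
This is the first formula in $2^0$. The second follows from it, because $\mu^{-1/2}D^{1/2}A(x(z)-y)=e^{-z}-r-v$.

By $1^0$ we have $\gamma(z)=\sum_i(e^{-z_i}-r_i)(e^{z_i}+r_i)$, which is $3^0$.

Lemma \ref{l:basic}, 1), applied to $(x(z),\hat\la(z))$ and $(y,\nu)$, gives
$$0\le\sum_{i=1}^m(e^{-z_i}-r_i-v_i)(e^{z_i}+r_i-v_i)=\gamma(z)-v^T\ph(z)+\|v\|^2 .$$
With \eqref{v} this proves the first bound in $4^0$. Since $\|\ph'(z)\|\le\Psi(z)$, that bound and $3^0$ give $\|r\|^2\le4qm+\Psi(z)\|r\|$, and the second bound follows.
\end{proof}

Properties $3^0$ and $4^0$ explain the method. Along the trajectory $\dot z=r(z)$ we have
$$\dot\Psi\le4qm-\tfrac12\Psi-\|r\|^2 ,$$
so $\Psi$ stays of order $m$ when $q$ is fixed. This has two consequences. First, $z=\int r\,dt$ has components of order $\ln m$ at most, so the average residual soon becomes small in every component. Second, if the $i$th multiplier is updated about $\ph(z_i)$ times per unit of time, then all multipliers together are updated only $O(m)$ times per unit of time. By $2^0$ each update needs one column of $P$.

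\section{Exterior Method of Centers}

Let $T$ be the least positive integer with
\begin{equation}\label{T}
T\ge4\sqrt q\,\bigl(\ln(9qmT)+1\bigr),
\end{equation}
and let
$$B=9qmT,\qquad h=\frac1{3B},\qquad N=3BT,\qquad \beta=\frac1{2q}.$$
Then $T\ge4$, $hN=T$ and
\begin{equation}\label{sizes}
T=O(q^{1/2}\ln qm),\quad B=O(q^{3/2}m\ln qm),\quad N=O(q^2m\ln^2qm).
\end{equation}

The method keeps the accumulated residual $\theta_t$ and a delayed copy $z_t$ of it. Only $z_t$ enters the multipliers. By $t_i$ we denote the time of the latest update of the $i$th component of $z$.

One \emph{stage} of the EMC starts from a $q\mu$-center $(y,\nu)$ and consists of the following operations.
\begin{enumerate}
\item[1.] Set $\theta_0=z_0=0$ and $t_i=0$, $i=1,\dots,m$.
\item[2.] For $t=1,\dots,N$ set
\begin{equation}\label{theta}
\theta_t=\theta_{t-1}+h\,r(z_{t-1}).
\end{equation}
Call an index $i$ \emph{due} if
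\begin{equation}\label{due}
|\theta_{i,t}-z_{i,t-1}|\ge\tfrac12\qquad\mbox{or}\qquad (t-t_i)\,h\,\ph(z_{i,t-1})\ge\tfrac13 .
\end{equation}
\emph{Update} every due index, that is, set $z_{i,t}=\theta_{i,t}$ and $t_i=t$. For the other indices keep $z_{i,t}=z_{i,t-1}$.
\item[3.] Find the averages
$$\bar x=\frac1N\sum_{t=0}^{N-1}x(z_t),\qquad \bar\la=\frac1N\sum_{t=0}^{N-1}\hat\la(z_t)$$
and move the center:
\begin{equation}\label{move}
(y^+,\nu^+)=\beta(y,\nu)+(1-\beta)(\bar x,\bar\la).
\end{equation}
\end{enumerate}

The points $x(z_t)$ are not computed individually. In Section \ref{s:tw} it will be convenient to update some indices which are not due. The results of the next section hold with arbitrary additional updates of this kind.

\section{Convergence of the EMC}

We write $r_t=r(z_t)$, $\gamma_t=\gamma(z_t)$ and $\Psi_t=\Psi(z_t)$.

\begin{lemma}\label{l:energy}
For $0\le t\le N$ we have
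\begin{equation}\label{e1}
\frac12\Psi_t+h\sum_{j<t}\Bigl(\gamma_j+\frac12\|r_j\|^2\Bigr)\le2m+mht,
\end{equation}
\begin{equation}\label{e2}
\Psi_t+h\sum_{j<t}\bigl(\Psi_j+\|r_j\|^2\bigr)\le B.
\end{equation}
\end{lemma}

\begin{proof}
By $4^0$, inequality \eqref{e1} bounds the left side of \eqref{e2} by $4m+2mT+6qmT\le B$. So \eqref{e1} implies \eqref{e2}. For $t=0$ it holds because $\Psi_0=2m$.

Let $t\ge1$, and assume both inequalities at all earlier times. Then $\Psi_j\le B$ for $j<t$, and $4^0$ gives $\|r_j\|\le B+2\sqrt{qm}\le\frac32B$. Thus
\begin{equation}\label{small}
h\Psi_j\le\tfrac13,\qquad h\|r_j\|\le\tfrac12,\qquad j<t.
\end{equation}
By \eqref{due}, after the updates at any time $j$ every index satisfies
\begin{equation}\label{inv}
|\theta_{i,j}-z_{i,j}|<\tfrac12,\qquad (j-t_i)\,h\,\ph(z_{i,j})<\tfrac13 .
\end{equation}

We use the linearized potential
$$\Phi(z,\theta)=\sum_{i=1}^m\bigl[\ph(z_i)+\ph'(z_i)(\theta_i-z_i)\bigr].$$
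Initially $\Phi=2m$. Since $|\ph'|\le\ph$, it follows from \eqref{inv} that
\begin{equation}\label{lower}
\Phi(z_t,\theta_t)\ge\tfrac12\Psi_t .
\end{equation}
The step from $\theta_j$ to $\theta_{j+1}$, with $z=z_j$ fixed, changes $\Phi$ by exactly
\begin{equation}\label{drift}
h\,\ph'(z_j)^Tr_j=h\,(m-\gamma_j-\|r_j\|^2),
\end{equation}
according to $3^0$.

Now consider an update of an index $i$ at a time $t''\le t$. Let $t'$ be the time of its preceding update, or $t'=0$ if there was none. The component $z_i$ moves from $u=\theta_{i,t'}$ to $u+\delta$, where
$$\delta=h\sum_{t'\le j<t''}r_{i,j}.$$
From \eqref{small} and \eqref{inv} with $j=t''-1$ we obtain
$$|\delta|\le1,\qquad (t''-t')\,h\,\ph(u)\le\tfrac23 .$$
For $|\delta|\le1$ we have $e^{\delta}-1-\delta\le(e-2)\delta^2\le\frac34\delta^2$. Hence the update raises $\Phi$ by
\begin{align*}
\ph(u+\delta)-\ph(u)-\ph'(u)\delta
&=e^u(e^\delta-1-\delta)+e^{-u}(e^{-\delta}-1+\delta)\\
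&\le\frac34\ph(u)\,\delta^2\\
&\le\frac34\ph(u)\,(t''-t')\,h^2\sum_{t'\le j<t''}r_{i,j}^2\\
&\le\frac h2\sum_{t'\le j<t''}r_{i,j}^2 .
\end{align*}
For a given index the intervals $[t',t'')$ are disjoint. All updates up to time $t$ therefore raise $\Phi$ by at most $\frac h2\sum_{j<t}\|r_j\|^2$. Adding the changes \eqref{drift}, we get
$$\Phi(z_t,\theta_t)\le2m+h\sum_{j<t}\Bigl(m-\gamma_j-\frac12\|r_j\|^2\Bigr).$$
Together with \eqref{lower} this is \eqref{e1}.
\end{proof}

\begin{theorem}\label{t:main}
Let A and B hold, and let a stage start from a $q\mu$-center. Then:
\begin{enumerate}
\item[1)] the total number of updates of due indices is at most $3B$;
\item[2)] $(y^+,\nu^+)$ is a $\mu$-center;
\item[3)] from a $\mu_0$-center, $\lceil\ln R/\ln q\rceil$ stages lead to a primal and dual feasible pair with gap at most $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Let $i$ be due at time $t''$, with $t'$ as above. We claim that
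\begin{equation}\label{charge}
h\sum_{t'\le j<t''}\bigl(\ph(z_{i,j})+r_{i,j}^2\bigr)\ge\tfrac13 .
\end{equation}
Under the second condition in \eqref{due} this is immediate. Under the first we have $h\sum_{t'\le j<t''}|r_{i,j}|\ge\frac12$, and $|r_{i,j}|\le1+r_{i,j}^2\le\ph(z_{i,j})+r_{i,j}^2$. By \eqref{e2}, the sum of the left sides of \eqref{charge} over all updates is at most $B$.

2) The pair $(y^+,\nu^+)$ is a convex combination of stationary pairs, so it is stationary.

Let $\bar r$, $E_i^+$ and $E_i^-$ be the averages of $r_t$, $e^{z_{i,t}}$ and $e^{-z_{i,t}}$ over $0\le t<N$. By \eqref{theta} we have $\bar r=\theta_N/T$. By \eqref{e2} we have $|z_{i,N}|\le\ln B$. Therefore \eqref{inv}, \eqref{T} and \eqref{v} give
$$|\bar r_i|\le\frac{\ln B+1}{T}\le\frac1{4\sqrt q}\le\beta v_i .$$
From $1^0$ and \eqref{move} it follows that
\begin{align*}
\sqrt{d_i/\mu}\;c_i(y^+)&=\beta v_i+(1-\beta)(E_i^--\bar r_i)\ge(1-\beta)E_i^->0,\\
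\nu_i^+/\sqrt{\mu d_i}&=\beta v_i+(1-\beta)(E_i^++\bar r_i)\ge(1-\beta)E_i^+>0 .
\end{align*}
The Cauchy--Schwarz inequality gives $E_i^+E_i^-\ge1$. Hence
$$\nu_i^+c_i(y^+)\ge(1-\beta)^2\mu\ge\mu/4 .$$

It remains to bound the gap. By \eqref{e1} with $t=N$,
$$\frac1N\sum_{t<N}\gamma_t\le m+\frac{2m}T\le\frac32m .$$
The gap is convex on stationary pairs, so
$$(\nu^+)^Tc(y^+)\le\beta\cdot3mq\mu+(1-\beta)\cdot\tfrac32m\mu\le3m\mu .$$

3) After $s$ stages we have a $q^{-s}\mu_0$-center. Its gap is at most $3mq^{-s}\mu_0=q^{-s}R\eps$.
\end{proof}

\section{Complexity of the EMC}

Both matrices needed in a stage come from a single inversion. Indeed, the inverse of
\begin{equation}\label{kkt}
\begin{pmatrix}G&A^TD^{1/2}\\-D^{1/2}A&I\end{pmatrix}
\end{equation}
has the diagonal blocks $H^{-1}$ and $I-P$. Any inversion algorithm can be used.

For sparse problems we use the following result of W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann and G. Villard \cite{eberly}. If a nonsingular $p\times p$ matrix over a sufficiently large field can be multiplied by a vector, on either side, in $O(p)$ operations, then a Las Vegas algorithm finds its inverse in $p^{3-1/(\omega-1)}\ln^{O(1)}p$ expected field operations.

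\begin{theorem}\label{t:cost}
Let A and B hold and let a $\mu_0$-center be given. A primal and dual feasible pair with gap at most $\eps$ can be found:
\begin{enumerate}
\item[1)] deterministically, for any integer $q\ge2$, in $\lceil\ln R/\ln q\rceil$ stages, each of which takes one inversion of a matrix \eqref{kkt} and $O(q^2m^2\ln^2qm)$ further operations; for $q=2$ the total is
$$O\bigl((m^\omega+m^2\ln^2m)\ln R\bigr);$$
\item[2)] deterministically, if $\omega>2$, in
$$O\Bigl(m^\omega\Bigl(1+\frac{\ln R}{\ln m}\Bigr)\Bigr)$$
operations, with a constant that depends on $\omega$;
\item[3)] in $\tO(m^{3-1/(\omega-1)}\ln R)$ expected operations, if $A$ and $G$ have $O(m)$ nonzero entries.
\end{enumerate}
\end{theorem}

\begin{proof}
1) We keep $r_t$, $\theta_t$, $z_t$ and $e^{\pm z_t}$ explicitly. The vector $r_0$ costs $O(m^2)$ operations. Each of the $N$ steps \eqref{theta}, together with the tests \eqref{due}, costs $O(m)$.

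By $2^0$, an update of the index $i$ changes $r$ by a multiple of the $i$th unit vector and a multiple of the $i$th column of $P$. This costs $O(m)$, and by Theorem \ref{t:main} there are at most $3B\le N$ updates.

The averages $E_i^\pm$ are accumulated during the stage. Then $1^0$ and $2^0$ give
\begin{equation}\label{avg}
\begin{split}
\bar x&=y+\sqrt\mu\,H^{-1}A^TD^{1/2}(E^++E^--2v),\\
\bar\la&=\sqrt\mu\,D^{1/2}(E^++\theta_N/T)
\end{split}
\end{equation}
in $O(m^2)$ operations. The work after the inversion is thus $O(mN)$, and \eqref{sizes} gives the bound.

2) Take $q=\lceil m^{(\omega-2)/3}\rceil$. Then $q^2m^2\ln^2qm=O(m^\omega)$ and $\ln q\ge\frac13(\omega-2)\ln m$.

3) The matrix \eqref{kkt} has order between $m$ and $2m$ and has $O(m)$ nonzero entries. Apply 1) with $q=2$ and invert by the algorithm of \cite{eberly}.
\end{proof}

We have $3-1/(\omega-1)<\omega$ for every $\omega>2$. For $\omega=2.38$ the exponent in 3) is below $2.28$.

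\section{Problems with Small Treewidth}\label{s:tw}

When $H$ has a sparse factor, or $m\gg n$, even $m^2$ operations are too many. We now carry out a stage without forming $P$ and without visiting all constraints at each step.

Call two variables \emph{adjacent} if they occur in the same constraint or if the corresponding entry of $G$ is nonzero. For LP this is the graph used in \cite{dly,gs}. By $\nnz A$ we denote the number of nonzero entries of $A$.

\begin{theorem}\label{t:tw}
Let A and B hold and let a $\mu_0$-center be given. A primal and dual feasible pair with gap at most $\eps$ can be found in the following expected number of operations:
\begin{enumerate}
\item[1)] $\tO(m\tau^{\omega-1}\ln R)$, if the graph of the variables is given with a tree decomposition into $O(n)$ bags of size at most $\tau\le n$;
\item[2)] $\tO\bigl(\min\{mn^{\omega-1},\,n(m+\nnz A)+n^\omega\}\ln R\bigr)$, for any $A$ and $G$.
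\end{enumerate}
\end{theorem}

We find the changing components of $\theta$ by random sketches on dyadic time intervals, as in \cite{blss}, and we arrange the sketches along the elimination tree, as in \cite{dly}. In those papers the matrix changes as well. Here it is fixed, and this accounts for the saving.

\begin{proof}
1) Take $q=2$, so that $T=\tO(1)$ and $B,N=\tO(m)$. It suffices to carry out one stage in $\tO(m\tau^{\omega-1})$ expected operations.

\smallskip
\emph{The tree.} For any set $V$ of variables there is a bag whose removal splits the rest of $V$ into two mutually nonadjacent parts of size at most $2|V|/3$ (see \cite{rs}). If $|V|>6\tau$, then both parts have more than $\tau$ elements. Place the removed variables at a node and repeat the construction in each part, stopping at sets of size at most $6\tau$.

This standard nested dissection takes $\tO(n\tau)$ operations. It gives a rooted binary tree with $O(n/\tau)$ nodes and depth $O(\ln m)$. Each node holds at most $6\tau$ variables, and adjacent variables lie on a common path to the root.

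The variables of one constraint are pairwise adjacent, so they all lie on one such path. Assign the constraint to the lowest node that holds one of them, or to the root if it has no variables.

\smallskip
\emph{The factorization.} Divide the constraints assigned to each node into as few groups of size at most $\tau$ as possible. There are $O(m/\tau)$ groups. Each contributes to $H$ through $O(\ln^2m)$ products of blocks of size $O(\tau)$.

Compute the block Cholesky factorization $H=FF^T$, eliminating the nodes from the leaves upward. Eliminating a node changes only the blocks indexed by two of its ancestors, so it takes $O(\ln^2m)$ block operations. Each column of $F$ is supported on the path from its node to the root. Hence the vectors supported on a given path to the root form a subspace invariant under $F$, and therefore under $F^{-1}$.

It follows that the $i$th row of
$$Q=D^{1/2}AF^{-T}$$
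is supported on the path of the $i$th constraint. The rows of one group are found by $O(\ln^2m)$ block operations. So $F$ and $Q$ cost $\tO(m\tau^{\omega-1})$ operations, and $P=QQ^T$.

We show that the rest of the stage costs only $\tO(m\tau)$.

\smallskip
\emph{An implicit form of $\theta$.} Below each node attach a balanced binary tree whose leaves are the constraints assigned to that node. The extended tree has $O(m)$ nodes, depth $O(\ln m)$, and at most three children per node. Let $I_u$ be the set of constraints in the subtree of the node $u$.

By $2^0$ we can write
$$r_t=W\eta_t,\qquad W=[\,-Q\ \ I\,],\qquad \eta_t=\begin{pmatrix}Q^T(\ph(z_t)-2v)\\ e^{-z_t}-v\end{pmatrix}.$$
Place the first $n$ coordinates of $\eta$ at the nodes of the corresponding variables, and the coordinate $n+i$ at the leaf $i$. Any path to the root then holds $\tO(\tau)$ coordinates. The $i$th row of $W$ involves only the coordinates on the path of the leaf $i$, and an update of $z_i$ changes only these coordinates of $\eta$.

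We have $\theta_t=WY_t$ with $Y_t=h\sum_{j<t}\eta_j$. Each coordinate of $Y_t$ is piecewise linear in $t$, and we store its break points. An update then costs $\tO(\tau)$. By binary search, so does the evaluation of one component $\theta_{i,t}$ at the current or any earlier time.

\smallskip
\emph{The updating rule.} Let $\Lambda=\lfloor\log_2N\rfloor+1$ and $\kappa=1/(4\Lambda)$. An interval $J=[t-2^l,t]\subset[0,N]$ is \emph{dyadic} if $2^l$ divides $t$. For such an interval put $\Delta_J=\theta_t-\theta_{t-2^l}$.

At time $t$ we update the index $i$ if the second condition in \eqref{due} holds, or if
\begin{equation}\label{alarm}
|\Delta_{i,J}|\ge\kappa\quad\mbox{for some dyadic $J$ with right end $t$.}
\end{equation}
Indices of the first kind are found with a priority queue, whose keys are $t_i+1/(3h\ph(z_i))$.

This rule updates all due indices. Indeed, suppose that $i$ is not updated at time $t$. The interval $[t_i,t]$ splits into at most $2\Lambda$ dyadic intervals with right ends in $(t_i,t]$. None of them satisfies \eqref{alarm}, so $|\theta_{i,t}-z_{i,t-1}|<2\Lambda\kappa=\frac12$.

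Hence Lemma \ref{l:energy} and Theorem \ref{t:main} apply. For $J=[t',t'']$ the Cauchy--Schwarz inequality gives $\|\Delta_J\|^2\le Th\sum_{t'\le j<t''}\|r_j\|^2$. There are $\Lambda$ dyadic lengths, so by \eqref{e2}
\begin{equation}\label{dyadic}
\sum_J\|\Delta_J\|^2\le\Lambda TB=\tO(m).
\end{equation}
The total number of updates is therefore at most $3B+\kappa^{-2}\Lambda TB=\tO(m)$.

The sequence generated by this rule is deterministic. We call it the \emph{exact run}. Randomness is needed only to find the indices \eqref{alarm} quickly.

\smallskip
\emph{The sketches.} Let $S_1,\dots,S_m\in\RR^\ell$ have independent entries $\pm\ell^{-1/2}$ with equal probabilities. For a node $u$ and $w\in\RR^m$ put
$$S^uw=\sum_{i\in I_u}w_iS_i,\qquad \|w\|_u^2=\sum_{i\in I_u}w_i^2 .$$
For fixed $u$ and $w$, the inequalities
\begin{equation}\label{jl}
\tfrac12\|w\|_u^2\le\|S^uw\|^2\le\tfrac32\|w\|_u^2
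\end{equation}
fail with probability at most $2e^{-\ell/24}$ (see \cite{achlioptas}). There are at most $2N$ dyadic intervals. So for a suitable $\ell=O(\ln m)$, with probability at least $1/2$, the inequalities \eqref{jl} hold for all nodes $u$ and all vectors $w=\Delta_J$ of the exact run.

We can evaluate $S^u\theta_t$, for the current or any earlier $t$, in $\tO(\tau)$ operations. Let $W_j$ be the $j$th column of $W$, let $u(j)$ be the node of the $j$th coordinate, and put $C_{uj}=S^uW_j$. Then
\begin{equation}\label{sketch}
S^u\theta_t=\sum_jC_{uj}Y_{j,t}.
\end{equation}
We precompute $C_{uj}$ for every $u$ and every $j$ on the path from $u$ to the root. Summing over children, this takes $\tO(m\tau)$ operations. The column $W_j$ is supported in $I_{u(j)}$, so the terms of \eqref{sketch} are of three kinds.
\begin{enumerate}
\item[a)] If neither of $u$, $u(j)$ is in the subtree of the other, then $C_{uj}=0$.
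\item[b)] If $u(j)$ is a proper ancestor of $u$, then the term is evaluated directly. There are $\tO(\tau)$ such terms.
\item[c)] If $u(j)$ is in the subtree of $u$, then $C_{uj}=C_{u(j)j}$. The sum of these terms is piecewise linear in $t$, and we store its break points at $u$.
\end{enumerate}
The initial slopes of the sums in c) cost $\tO(m)$ operations. An update of $z_i$ changes $\tO(\tau)$ coordinates of $\eta$, and each coordinate $j$ affects the slopes only on the path from $u(j)$ to the root. So an update still costs $\tO(\tau)$.

\smallskip
\emph{The search.} For each dyadic $J$ with right end at the current time, start at the root. Pass from a node $u$ to its children whenever $\|S^u\Delta_J\|^2\ge\kappa^2/2$. At a leaf $i$ test \eqref{alarm} exactly.

Under \eqref{jl} the search finds precisely the indices with $|\Delta_{i,J}|\ge\kappa$. By induction on $t$, the computation then coincides with the exact run.

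A node whose children are visited has $\|\Delta_J\|_u^2\ge\kappa^2/3$. The sets $I_u$ at a given depth are disjoint, so the search visits $O(1+\kappa^{-2}\|\Delta_J\|^2\ln m)$ nodes. By \eqref{dyadic}, all searches together visit $\tO(m)$ nodes and cost $\tO(m\tau)$.

The averages $E_i^\pm$ are accumulated at the updates and at the end of the stage. Formulas \eqref{avg} then cost $\tO(m\tau)$ with the factor $F$.

Finally, we stop an attempt if it exceeds the bound just proved, and we test its result for stationarity and for \eqref{center}. The test costs $O(m\tau)$. Each attempt gives a $\mu$-center with probability at least $1/2$, so the expected number of attempts is at most two.

\smallskip
2) Take one bag containing all variables, so that $\tau=n$. This gives the first bound. For the second, form $H$ row by row, compute $F^{-1}$ in $O(n^\omega)$ operations, and multiply the rows of $D^{1/2}A$ by $F^{-T}$. The first and the last of these steps cost $O(n(m+\nnz A))$, and the rest of the stage costs $\tO(mn)$.
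\end{proof}

\section{Initial Center}\label{s:start}

If no center is known, the usual artificial problem supplies one. We give a version that preserves the sparsity and the treewidth.

Let $\mathbf 1=(1,\dots,1)^T$, and let $\rho$ be any number with
$$\rho\ge\max\bigl\{2,\ \|b\|_\infty,\ \|\la^*\|_\infty,\ 2(1+\|x^*\|_\infty)(\|g\|_\infty+\|A^T\mathbf 1\|_\infty)\bigr\}$$
for some KKT pair. For integer data of input length $L$ one can take $\ln\rho=O(L)$. Put
$$p=g-\rho A^T\mathbf 1,\qquad M=\rho^2+\rho\sum_{i=1}^m(\rho+b_i),$$
and consider the minimization of $f(x)+M\zeta$ under the constraints
\begin{equation}\label{art}
c_i(x)+(\rho+b_i)\zeta\ge0\ \ (i\le m),\qquad \rho^2+p_jx_j\ge0\ \ (j\le n),\qquad \zeta\ge0 .
\end{equation}
This problem has at most $2m+1$ constraints and satisfies B. It has $O(m)$ new nonzero coefficients, and each bag grows by the single variable $\zeta$.

\begin{proposition}
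The artificial problem has a solution, and:
\begin{enumerate}
\item[1)] the point $x=0$, $\zeta=1$, with the multipliers $\rho$, $1$ and $\rho^2$ for the three groups in \eqref{art}, is a $\rho^2$-center;
\item[2)] if $(x,\zeta)$ with the multipliers $(\nu,\nu',\nu'')$ is a center with gap at most $\eps$, then $\nu>0$ and
$$f(x)\le f(x^*)+\eps,\qquad c(x)\ge-\eps\mathbf 1,$$
$$\|\nabla f(x)-A^T\nu\|_\infty\le\eps,\qquad \nu^Tc(x)\le\eps .$$
\end{enumerate}
\end{proposition}

\begin{proof}
1) Stationarity is the definition of $p$ and $M$. The slacks are $\rho$, $\rho^2$ and $1$, so every product equals $\rho^2$.

2) The choice of $\rho$ gives $0\le\rho+b_i\le2\rho$ and $|p_j|(1+|x_j^*|)\le\rho^2/2$. Thus $(x^*,0)$ is feasible, and its slacks in the second group are at least $\rho^2/2$. It forms a KKT pair with the multipliers $\la^*$, $0$ and
$$M-\sum_{i=1}^m\la_i^*(\rho+b_i)\ge\rho^2 .$$
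So the optimal value is $f(x^*)$, and $f(x)\le f(x)+M\zeta\le f(x^*)+\eps$.

Apply Lemma \ref{l:basic}, 1) to this KKT pair and the center. The products of the multipliers of one pair with the slacks of the other are nonnegative, and their sum is at most $\eps$. Hence $\zeta\le\eps/\rho^2$ and $\nu_j'\le2\eps/\rho^2$.

The first bound gives $c_i(x)\ge-2\rho\zeta\ge-\eps$. The $j$th component of $\nabla f(x)-A^T\nu$ is $\nu_j'p_j$, so by the second bound it is at most $\eps$ in absolute value. Finally, $\nu^Tc(x)$ does not exceed the gap, because $(\rho+b_i)\zeta\ge0$.
\end{proof}

Consequently, an $\eps$-solution in the sense of item 2) can be found for any problem satisfying A and B within the bounds of Theorems \ref{t:cost} and \ref{t:tw}, with $\ln R=O(\ln(m\rho/\eps))$ for $\eps\le1$. The Slater condition is not needed.

\section{Concluding Remarks}

In the EMC the center and the multipliers have separate tasks. The center fixes the matrix and absorbs the remaining infeasibility through \eqref{move}. The multipliers reduce the gap.

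An interior method has to change its matrix as soon as a few slacks become small. The exterior iterates may cross those constraints, since only their average has to be almost feasible. This is why one inversion is enough for a whole stage.

Our bounds count operations in exact arithmetic, and we make no claim about bit complexity. This matters most for item 3) of Theorem \ref{t:cost}, which relies on an algebraic inversion algorithm. A stage also has $\tO(m)$ cheap sequential steps, so the gain is in total work and not in parallel depth.

We have treated linear constraints and a quadratic objective. It remains open whether one factorization per center, with comparably little further work, suffices for semidefinite programming or for the general smooth convex constraints of \cite{polyak17}.

\end{document}
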